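# The Price of Confidence in Regression with Limited Observation

Claude

*Autonomous unpublished manuscript*

## Abstract

Hazan and Koren (2012) showed that Ridge and Lasso regression can be learned from a few attributes per example, with no more attributes in total than a full-information learner reads. Their guarantees hold in expectation. We ask whether this equality survives when the learner must be $\varepsilon$-accurate with probability $1-\delta$, and find a different answer for each of their three problems.

In high dimension, Ridge regression needs $\Theta(d/\varepsilon^2+d\log(1/\delta)/\varepsilon)$ attributes, whether two or all $d$ attributes of each example are observed. For Lasso, limited observation is more expensive than full information. For Support-vector regression it is cheaper. Both gaps grow to a factor of order $1/\varepsilon$.

The Ridge algorithm uses a one-pass filter that discards $O(\log(1/\delta))$ stochastic gradients and gives gradient descent a sub-Gaussian rate under second-moment assumptions alone.

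## 1. Introduction

A clinical study that pays for each test can run every test on a few patients, or a few tests on many patients. Hazan and Koren (2012) proved that for Ridge and Lasso regression the second plan needs no more tests than the first, up to constants, to reach a given expected error.

A study is usually run once, so its probability of failure also matters. Write $\Lambda=\log(1/\delta)$ for a failure probability $\delta$. The usual remedy is to repeat the learner about $\Lambda$ times, which for Ridge regression costs $d\Lambda/\varepsilon^2$ attributes. A full-information learner does much better: the curvature of the squared loss lets it pay only $d/\varepsilon^2+d\Lambda/\varepsilon$. This leads to our question: *at high confidence, do limited observation and full information still need the same number of attributes?*

Table 1 gives the answer when the budget $k$ per example is small relative to the dimension $d$. The exact parameter ranges appear in Section 2.

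| Regression | Full information | Limited observation (new) | By repetition |
|:--:|:--:|:--:|:--:|
| Ridge | $\Theta\left(\frac d{\varepsilon^2}+\frac{d\Lambda}\varepsilon\right)$ | $\Theta\left(\frac d{\varepsilon^2}+\frac{d\Lambda}\varepsilon\right)$ | $\frac{d\Lambda}{\varepsilon^2}$ |
| Lasso ($\delta\le 1/d$) | $O\left(\frac{d\log d}{\varepsilon^2}+\frac{d\Lambda}\varepsilon\right)$ | $\Theta\left(\frac{d\Lambda}{\varepsilon^2}\right)$ | $\frac{d\Lambda\log d}{\varepsilon^2}$ |
| SVR | $\Theta\left(\frac{d\Lambda}{\varepsilon^2}\right)$ | $\Theta\left(\frac d{\varepsilon^2}+\frac{d\Lambda}\varepsilon\right)$ | $\frac{d\Lambda}{\varepsilon^2}$ |

Table 1. Total number of attributes needed in the worst case.

For Ridge regression the equality holds at every confidence level. In particular, with two attributes per example, failure probability $e^{-1/\varepsilon}$ costs only a constant factor more than constant failure probability. For Lasso and Support-vector regression (SVR) the equality fails, in opposite directions.

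Two effects explain the table. Sampling attributes adds noise in directions where the loss is flat, so a limited learner loses the benefit of curvature. On the other hand, for data in the Euclidean ball, at most $1/\varepsilon$ attributes have second moment above $\varepsilon$, and a limited learner can spend its extra observations on those. Lasso has only the first effect and SVR only the second. For Ridge they cancel.

### 1.1. Related work

The limited attribute observation (LAO) model is due to Ben-David and Dichterman (1998), and Cesa-Bianchi et al. (2010) introduced its regression version. Hazan and Koren (2012) asked for high-probability analogues of their bounds. Bullins et al. (2016) showed that non-smooth losses cannot be learned to arbitrary accuracy under a fixed budget. Our SVR algorithm follows their approach of taking a subgradient at a sampled prediction.

Kukliansky and Shamir (2015) estimate the second moments of the attributes in a first phase, as we do. They sample in proportion to the square roots of these moments, and beat full information when the moments decay. We sample according to the moments themselves, as in Antos et al. (2010), and our gains hold in the worst case.

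The main difficulty is that the gradient estimator of Hazan and Koren has heavy tails. Suppose its second-moment matrix has trace $G$ and norm $S$. We need the sub-Gaussian rate $\sqrt{(G+S\Lambda)/T}$ after $T$ steps. For the mean of an i.i.d. sample, this rate is due to Lugosi and Mendelson (2019), and Hopkins (2020) attained it in polynomial time. Our gradients are not i.i.d., because the observed attributes depend on the current iterate. For clipped gradient descent, Das et al. (2024) obtain roughly $\sqrt{GS}\,\Lambda$ in place of $S\Lambda$, which here would give $d\Lambda/\varepsilon^{3/2}$.

Our filter combines two earlier ideas. One is that deleting a few points to bound the empirical covariance yields sub-Gaussian rates (Diakonikolas et al., 2020). The other is the moving spectral barrier of Batson et al. (2012), which Srivastava and Vershynin (2013) applied to random vectors.

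## 2. Setting and Result Statement

### 2.1. Linear regression

Examples $(x,y)\in\mathbb R^d\times[-1,1]$ are drawn independently from an unknown distribution, and the risk of $w$ is $L(w)=\mathbf E f(w^\top x-y)$. We scale the regularization radius to $1$ and consider three problems.

- **Ridge:** $f(a)=a^2/2$, with $\|x\|_2\le1$ and $\|w\|_2\le1$.
- **Lasso:** $f(a)=a^2/2$, with $\|x\|_\infty\le1$ and $\|w\|_1\le1$.
- **SVR:** $f(a)=\max\{0,|a|-\tau\}$ for some $\tau\in[0,\frac12]$, with $\|x\|_2\le1$ and $\|w\|_2\le1$.

The learner receives $m$ examples. It sees their labels and at most $k$ adaptively chosen attributes of each. Full information is the case $k=d$, and Table 1 reports $km$.

Let $w_\star$ minimize $L$ over the feasible ball. An *$(\varepsilon,\delta)$-learner* returns a feasible $\bar w$ that, for every admissible distribution, satisfies $L(\bar w)\le L(w_\star)+\varepsilon$ with probability at least $1-\delta$.

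Throughout, $2\le k\le d$, $\delta\le1/16$, $\varepsilon\le 1/C$ and $d\ge C/\varepsilon^2$, where $C$ is a large absolute constant. The last condition is the regime of the lower bound of Hazan and Koren. We write $\Sigma=\mathbf E[xx^\top]$ and $\sigma_i^2=\Sigma_{ii}$, and $\mathrm{clip}(a,b)$ for the point of $[-b,b]$ nearest to $a$.

### 2.2. Limitations at high confidence

The following lower bounds are proved in Section 5.

**Theorem 2.1.** *Every $(\varepsilon,\delta)$-learner for Ridge or SVR needs*
$$m=\Omega\left(\frac dk\Big(\frac1{\varepsilon^2}+\frac\Lambda\varepsilon\Big)\right).$$
*For SVR it also needs $m=\Omega(\Lambda/\varepsilon^2)$.*

**Theorem 2.2.** *An $(\varepsilon,\delta)$-learner needs $m=\Omega\big(d\Lambda/(k\varepsilon^2)\big)$ in each of these cases:*

*(a) Lasso, with $k\le\varepsilon^2d/\log(1/\varepsilon)$;*

*(b) Ridge, with $k\le\varepsilon d$, if the observed positions are chosen independently of the data.*

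By part (b), the Ridge entry of Table 1 requires active choice. It cannot be attained when a random set of $k$ attributes is revealed.

### 2.3. Our algorithmic results

We give polynomial-time $(\varepsilon,\delta)$-learners with
$$m_{\rm Ridge}=O\left(\frac dk\Big(\frac1{\varepsilon^2}+\frac\Lambda\varepsilon\Big)\right),\qquad m_{\rm Lasso}=O\left(\frac{d\log(d/\delta)}{k\varepsilon^2}\right),$$
and, for $k\ge C/\varepsilon^2$,
$$m_{\rm SVR}=O\left(\frac dk\Big(\frac1{\varepsilon^2}+\frac\Lambda\varepsilon\Big)+\frac\Lambda{\varepsilon^2}\right).$$
These follow from Theorems 3.1, 3.6 and 4.1 after dividing $\varepsilon$ and $\delta$ by constants.

The Ridge bound is optimal for every $k$, and the SVR bound for every $k\ge C/\varepsilon^2$. The SVR entry of Table 1 is the range $C/\varepsilon^2\le k\le\varepsilon d$. The Lasso bound is optimal when $\delta\le1/d$ and $k$ is as in Theorem 2.2(a).

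## 3. Algorithms for high-confidence least-squares regression

Below, $\mathbf E_t$ denotes expectation conditional on everything before step $t$, so it also averages over the example used at that step. The projection onto the Euclidean unit ball is denoted by $\Pi$.

### 3.1. Ridge regression

Set
$$h=\lfloor k/2\rfloor,\qquad \kappa=6d/h,\qquad n=\lceil\varepsilon^{-2}+\Lambda/\varepsilon\rceil .$$
The algorithm has two components. The first decides how often each attribute will be observed.

> **Procedure 1: Design**
>
> 1. Split $[d]$ into $\lceil d/k\rceil$ blocks of size at most $k$. Observe each block on $8n$ fresh examples.
> 2. Let $\hat\sigma_i^2$ be the average of the observed values of $x[i]^2$. Give attribute $i$ the weight $a_i=\hat\sigma_i^2+1/d$.
> 3. Start with $h$ empty groups. In decreasing order of weight, add each attribute to a currently lightest group.
> 4. Let $q_i$ be $a_i$ divided by the total weight of its group.

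The second component screens a stream of vectors. It accepts a vector if that vector takes at most half of the room left under a slowly rising spectral bound.

> **Procedure 2: Filter** (parameters $\nu,T$)
>
> Let $A_0=0$ and $u_t=8\nu(T+t)$. On input $g_t$:
>
> 1. Compute $z_t=g_t^\top(u_tI-A_{t-1})^{-1}g_t$.
> 2. If $z_t\le\frac12$, accept and set $A_t=A_{t-1}+g_tg_t^\top$.
> 3. Otherwise reject and set $A_t=A_{t-1}$.

*Filtered gradient descent* with parameters $G,S$ sets $\nu=S+G/\Lambda$ and $\eta=(24\nu T\Lambda)^{-1/2}$. It runs two separate copies of the filter, one on the vectors $g_t$ and one on the scalars $w_t^\top g_t$. Starting from $w_1=0$, it sets $w_{t+1}=\Pi(w_t-\eta g_t)$ if both copies accept, and $w_{t+1}=w_t$ otherwise.

> **Algorithm 3: High-confidence Ridge regression**
>
> Run Design. Set $w_1=0$ and $T=\lceil\kappa n\rceil$. For $t=1,\dots,T$, take a fresh example $(x_t,y_t)$ and do the following.
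>
> 1. Independently draw one index from each group, with probabilities $q_i$. Let $\tilde x_t=\sum_{i\text{ drawn}}x_t[i]\,e_i/q_i$.
> 2. Independently draw $j_1,\dots,j_h$ with probabilities $w_t[j]^2/\|w_t\|_2^2$. Let $\tilde y_t=\frac1h\sum_r\|w_t\|_2^2\,x_t[j_r]/w_t[j_r]$. If $w_t=0$, let $\tilde y_t=0$.
> 3. If $h<1/\varepsilon$, let $g_t=(\tilde y_t-y_t)\tilde x_t$ and take a filtered step with $G=4\kappa$ and $S=5\varepsilon\kappa$.
> 4. If $h\ge1/\varepsilon$, let $g_t=(\mathrm{clip}(\tilde y_t,2)-y_t)\tilde x_t$ and $w_{t+1}=\Pi(w_t-\frac\varepsilon\kappa g_t)$.
>
> Return $\bar w=\frac1T\sum_tw_t$.

Step 2 is the estimator that Hazan and Koren adapted from Clarkson et al. (2010). Given $w_t$ and the example, $\tilde y_t$ is independent of $\tilde x_t$ and satisfies
$$\mathbf E\,\tilde y_t=w_t^\top x_t,\qquad \mathbf E\,\tilde y_t^2\le1,\qquad \mathrm{Var}\,\tilde y_t\le1/h.\tag{1}$$

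The filter needs one linear solve per step. For $k=2$, each $g_t$ has at most one nonzero entry, so $A_t$ is diagonal and the filter takes constant time per step.

**Theorem 3.1.** *Algorithm 3 uses $O(dn/k)$ examples and observes at most $k$ attributes of each. With probability at least $1-5\delta$,*
$$L(\bar w)\le L(w_\star)+72\varepsilon .$$

#### 3.1.1. Analysis

The main step is the following bound, which applies to stochastic convex optimization over the Euclidean ball in general.

**Theorem 3.2.** *Suppose that $M_t=\mathbf E_t[g_tg_t^\top]$ satisfies $\operatorname{tr}M_t\le G$ and $M_t\preceq SI$ for all $t$. Fix $w_\star$ with $\|w_\star\|_2\le1$. With probability at least $1-3\delta$, filtered gradient descent satisfies*
$$\frac1T\sum_{t=1}^T\mathbf E_t[g_t]^\top(w_t-w_\star)\le32\sqrt{\frac{G+S\Lambda}T}.$$

We first record two standard martingale inequalities. The second is a form of the truncation argument of Catoni (2012).

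**Lemma 3.3.** *Let $Z_t\in[0,1]$ and $X_t\in\mathbb R$ be adapted, with $\mathbf E_tX_t^2<\infty$, and let $b>0$. Each of the following holds with probability at least $1-e^{-\Lambda}$:*
$$\sum_tZ_t\le2\sum_t\mathbf E_tZ_t+\Lambda,\tag{2}$$
$$\sum_t\mathbf E_tX_t\le\sum_t\mathrm{clip}(X_t,b)+\frac1b\sum_t\mathbf E_tX_t^2+b\Lambda.\tag{3}$$

*Proof.* We have $e^z\le1+2z$ on $[0,1]$, and $e^{-\mathrm{clip}(a,1)}\le1-a+a^2$ on $\mathbb R$. Hence each of
$$Z_t-2\mathbf E_tZ_t\qquad\text{and}\qquad\frac{\mathbf E_tX_t-\mathrm{clip}(X_t,b)}b-\frac{\mathbf E_tX_t^2}{b^2}$$
has conditional exponential moment at most $1$. Apply Markov's inequality to the exponentials of their sums. ∎

The next lemma shows that the filter rejects few vectors, however long the stream is.

**Lemma 3.4.** *Under the moment assumptions of Theorem 3.2, the filter with $\nu=S+G/\Lambda$ always has $A_T\preceq16\nu T\,I$. With probability at least $1-\delta$, it rejects at most $3\Lambda$ vectors and $\operatorname{tr}A_T\le24\nu T\Lambda$.*

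*Proof.* Let $Q_t=u_tI-A_{t-1}$. If $Q_t\succ0$ and $g_t$ is accepted, then $g_tg_t^\top\preceq Q_t/2$. By induction, $A_t\prec u_tI$ for all $t$. Thus the filter is well defined and the first claim holds.

Define
$$Z_t=\min\{1,2z_t\},\qquad D_t=\operatorname{tr}\big(Q_t^{-1}-u_t^{-1}I\big),\qquad \Psi(A,u)=-\log\det(I-A/u).$$
Accepting $g_t$ raises $\Psi(\cdot,u_t)$ by $-\log(1-z_t)\le2z_t$, and rejecting it changes nothing. In both cases,
$$\Psi(A_t,u_t)-\Psi(A_{t-1},u_t)\le Z_t .$$

Raising the barrier lowers the potential. Summing over the eigenvalues $\alpha$ of $A_{t-1}$,
$$\Psi(A_{t-1},u_{t-1})-\Psi(A_{t-1},u_t)=\sum_\alpha\int_{u_{t-1}}^{u_t}\Big(\frac1{u-\alpha}-\frac1u\Big)du\ge8\nu D_t,$$
because each integrand is nonincreasing in $u$. The potential starts at zero and is nonnegative, so on every sample path
$$8\nu\sum_tD_t\le\sum_tZ_t.\tag{4}$$

The matrix $Q_t^{-1}-u_t^{-1}I$ is positive semidefinite and is determined before step $t$. Using $G\le\nu\Lambda$, $S\le\nu$ and $u_t\ge8\nu T$, we get
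$$\mathbf E_tZ_t\le2\operatorname{tr}(M_tQ_t^{-1})\le\frac{2G}{u_t}+2SD_t\le\frac\Lambda{4T}+2\nu D_t .$$
Together with (4), this gives $\sum_t\mathbf E_tZ_t\le\frac14\Lambda+\frac14\sum_tZ_t$. On the event (2) it follows that $\sum_tZ_t\le3\Lambda$.

Each rejected vector has $Z_t=1$. Each accepted vector has $\|g_t\|_2^2\le u_tz_t\le8\nu TZ_t$. The two remaining claims follow. ∎

*Proof (of Theorem 3.2).* Since $\mathbf E_t(w_t^\top g_t)^2\le\min\{G,S\}$, Lemma 3.4 applies to both copies of the filter. Assume its conclusions for both.

Let $X_t=g_t^\top(w_t-w_\star)$, and let $\mathcal A$ be the set of steps accepted by both copies. At most $6\Lambda$ steps lie outside $\mathcal A$. The regret bound for online gradient descent (Zinkevich, 2003) gives
$$\sum_{t\in\mathcal A}X_t\le\frac1{2\eta}+\frac\eta2\sum_{t\in\mathcal A}\|g_t\|_2^2\le5\sqrt{\nu T\Lambda}.$$
The spectral bounds of the two copies give
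$$\sum_{t\in\mathcal A}X_t^2\le2\sum_{t\in\mathcal A}(w_t^\top g_t)^2+2\sum_{t\in\mathcal A}(w_\star^\top g_t)^2\le64\nu T .$$

Take $b=\sqrt{\nu T/\Lambda}$. Use $\mathrm{clip}(a,b)\le a+a^2/(4b)$ on $\mathcal A$, and $\mathrm{clip}(a,b)\le b$ outside it. Then
$$\sum_{t=1}^T\mathrm{clip}(X_t,b)\le(5+16+6)\sqrt{\nu T\Lambda}.$$
Finally $\mathbf E_tX_t^2\le4\nu$, so (3) yields $\sum_t\mathbf E_tX_t\le32\sqrt{\nu T\Lambda}$. We used three events, each failing with probability at most $\delta$. ∎

With uniform sampling, $G$ and $S$ can both be of order $d/k$. The design reduces the sampling contribution to $S$ by a factor of $\varepsilon$.

**Lemma 3.5.** *With probability at least $1-2\delta$ over Design, the unbiased estimator $\tilde x_t$ satisfies*
$$\|\tilde x_t\|_2\le\kappa,\qquad\mathbf E_t\|\tilde x_t\|_2^2\le\kappa,\qquad\mathbf E_t[\tilde x_t\tilde x_t^\top]\preceq\Sigma+\varepsilon\kappa I .$$

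*Proof.* At most $1/\varepsilon$ attributes have $\sigma_i^2\ge\varepsilon$. By Chernoff's bound, all of them satisfy $\hat\sigma_i^2\ge\sigma_i^2/2$, except with probability $\varepsilon^{-1}e^{-n\varepsilon}\le\delta$.

Next, $8n\sum_i\hat\sigma_i^2$ is a sum of independent $[0,1]$-valued variables, one per example, with total mean at most $8n$. So $\sum_ia_i\le3$, except with probability $e^{-8n/3}\le\delta$. Assume both events.

Consider a group with at least two members. Just before its last member arrived it was a lightest group, so its weight was at most $3/h$. The last member weighs no more than an earlier one, so the final weight is at most $6/h$. Hence every attribute has either $q_i=1$ or
$$q_i\ge da_i/\kappa\ge1/\kappa .$$
This proves the first two bounds.

The groups are sampled independently, so for any vector $v$,
$$\mathbf E_t(v^\top\tilde x_t)^2\le v^\top\Sigma v+\sum_{i:\,q_i<1}v[i]^2\sigma_i^2/q_i .$$
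If $\sigma_i^2<\varepsilon$, then $\sigma_i^2/q_i\le\varepsilon\kappa$. Otherwise $a_i\ge\sigma_i^2/2$, and $\sigma_i^2/q_i\le2\kappa/d\le\varepsilon\kappa$. ∎

*Proof (of Theorem 3.1).* The counts of examples and attributes are immediate. Condition on a design that satisfies Lemma 3.5. Let
$$R_t=\nabla L(w_t)^\top(w_t-w_\star),\qquad X_t=g_t^\top(w_t-w_\star).$$
By convexity, $L(\bar w)-L(w_\star)\le\frac1T\sum_tR_t$.

*Case $h<1/\varepsilon$.* Here $\varepsilon\kappa\ge6\varepsilon^2d\ge6$. By (1), $\mathbf E_tg_t=\nabla L(w_t)$, and $\tilde y_t-y_t$ has second moment at most $4$ given the example. Therefore
$$\operatorname{tr}M_t\le4\kappa,\qquad M_t\preceq4(1+\varepsilon\kappa)I\preceq5\varepsilon\kappa I .$$
Since $T\ge\kappa(1+\varepsilon\Lambda)/\varepsilon^2$, Theorem 3.2 gives $\frac1T\sum_tR_t\le32\sqrt5\,\varepsilon\le72\varepsilon$.

*Case $h\ge1/\varepsilon$.* Note that $\kappa\Lambda\le\varepsilon T$. Inequality (2), applied to $\|\tilde x_t\|_2^2/\kappa^2$, gives $\sum_t\|\tilde x_t\|_2^2\le3\kappa T$. As $\|g_t\|_2\le3\|\tilde x_t\|_2$, the regret bound gives
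$$\sum_tX_t\le\frac\kappa{2\varepsilon}+\frac\varepsilon{2\kappa}\cdot27\kappa T\le14\varepsilon T.\tag{5}$$

Given the example, clipping changes the mean of $\tilde y_t$ by at most
$$\mathbf E\big(|\tilde y_t-w_t^\top x_t|-1\big)_+\le\frac1{4h}\le\frac\varepsilon4 .$$
Hence $\mathbf E_tX_t\ge R_t-\varepsilon/2$. First-order optimality of $w_\star$ gives
$$R_t\ge(w_t-w_\star)^\top\Sigma\,(w_t-w_\star),\tag{6}$$
so Lemma 3.5 implies $\mathbf E_tX_t^2\le9(R_t+4\varepsilon\kappa)$.

We have $|X_t|\le6\kappa$ and $\kappa\ge12$. Inequality (3) with $b=6\kappa$ therefore yields
$$\sum_tR_t-\frac{\varepsilon T}2\le14\varepsilon T+\frac18\sum_tR_t+6\varepsilon T+6\varepsilon T .$$
Thus $\frac1T\sum_tR_t\le31\varepsilon$. ∎

### 3.2. Lasso regression

For Lasso, the AELR algorithm of Hazan and Koren needs only a new step size. We recall its properties when it observes $k$ attributes per example.

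AELR keeps a probability vector $p_t=(p_t^+,p_t^-)\in\mathbb R^{2d}$ and the regressor $w_t=p_t^+-p_t^-$. It forms an unbiased estimate $g_t$ of $\mu_t=(\nabla L(w_t),-\nabla L(w_t))$ with
$$\mathbf E_t\,g_t[i]^2\le V:=8d/(k-1)\quad\text{for all }i.$$
It then makes a multiplicative update with $\bar g_t[i]=\mathrm{clip}(g_t[i],1/\eta)$. By their Lemma 3.5, with squares taken entrywise,
$$\sum_tp_t^\top\bar g_t\le\min_i\sum_t\bar g_t[i]+\frac{\log2d}\eta+\eta\sum_tp_t^\top\bar g_t^{\,2}.\tag{7}$$

The theorem includes the standard full-information rate (cf. Bartlett et al., 2005) for comparison.

**Theorem 3.6.** *Let $\Lambda'=\log((2d+2)/\delta)$ and $\eta=\sqrt{\Lambda'/(Vm)}$. With probability at least $1-\delta$, the output of AELR satisfies*
$$L(\bar w)-L(w_\star)\le9\sqrt{V\Lambda'/m}.$$
*With full information and $m\ge\log2d$, excess risk $8\sqrt{\log(2d)/m}+16\Lambda/m$ is attainable with the same probability.*

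#### 3.2.1. Analysis

*Proof (of Theorem 3.6).* Apply Lemma 3.3 with $\Lambda'$ in place of $\Lambda$ and with $b=1/\eta$. Use (3) for each of the $2d$ sequences $-g_t[i]$. Use it also for $p_t^\top\bar g_t$, which is bounded by $b$, has conditional second moment at most $V$, and has conditional mean at least $p_t^\top\mu_t-\eta V/4$. Use (2) for $\eta^2p_t^\top\bar g_t^{\,2}$.

With probability at least $1-\delta$, all of the following hold:
$$\begin{aligned}
\sum_t\bar g_t[i]&\le\sum_t\mu_t[i]+\eta Vm+\Lambda'/\eta\quad\text{for every }i,\\
\sum_tp_t^\top\mu_t&\le\sum_tp_t^\top\bar g_t+\tfrac54\eta Vm+\Lambda'/\eta,\\
\eta\sum_tp_t^\top\bar g_t^{\,2}&\le2\eta Vm+\Lambda'/\eta .
\end{aligned}$$
With $R_t$ as before, (7) now gives
$$\sum_tR_t\le\sum_tp_t^\top\mu_t-\min_i\sum_t\mu_t[i]\le9\sqrt{Vm\Lambda'} .$$

With full information, use the exact gradient of each example and $\eta=\frac12\sqrt{\log(2d)/m}$. Let $X_t=(w_t^\top x_t-y_t)\,x_t^\top(w_t-w_\star)$. Then (7) gives $\sum_tX_t\le4\sqrt{m\log2d}$. Also $|X_t|\le4$, $\mathbf E_tX_t=R_t$, and $\mathbf E_tX_t^2\le4R_t$ by (6). Inequality (3) with $b=8$ completes the proof. ∎

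## 4. Support-vector regression

The SVR loss has no curvature for a full-information learner to use. Procedure 1 does not depend on the loss, so a limited learner still benefits from it.

Run Algorithm 3 with $T=\lceil\kappa n+\Lambda/\varepsilon^2\rceil$, and replace steps 3 and 4 by
$$\phi_t\in\partial f(\tilde y_t-y_t),\qquad g_t=\phi_t\tilde x_t,\qquad w_{t+1}=\Pi\big(w_t-\tfrac\varepsilon\kappa g_t\big).$$

**Theorem 4.1.** *Let $f$ be any convex $1$-Lipschitz function, and let $h\ge1/\varepsilon^2$. The algorithm uses $O(dn/k+\Lambda/\varepsilon^2)$ examples, and with probability at least $1-4\delta$,*
$$L(\bar w)\le L(w_\star)+22\varepsilon .$$

*Proof.* Condition on a design that satisfies Lemma 3.5, and let $X_t=g_t^\top(w_t-w_\star)$. The subgradient inequality at $\tilde y_t-y_t$ and the Lipschitz property give
$$f(w_t^\top x_t-y_t)-f(w_\star^\top x_t-y_t)\le\phi_t\,x_t^\top(w_t-w_\star)+2|\tilde y_t-w_t^\top x_t| .$$
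By (1), it follows that $L(w_t)-L(w_\star)\le\mathbf E_tX_t+2\varepsilon$.

The bound (5) holds as before. For $b=2\kappa+1/\varepsilon$ we have
$$|X_t|\le b,\qquad\mathbf E_tX_t^2\le4(1+\varepsilon\kappa)\le4\varepsilon b,\qquad b\Lambda\le2\varepsilon T .$$
Thus (3) gives $\sum_t\mathbf E_tX_t\le20\varepsilon T$, and convexity finishes the proof. ∎

Hazan and Koren impose the SVR budget only in expectation. In that model, any smaller budget can be met by skipping examples at random, which leaves the total number of observed attributes unchanged.

## 5. Proofs of the lower bounds

In every construction, $y$ is a uniform sign, and the auxiliary random choices are independent of it. Call $L(0)-L(w)$ the *gain* of $w$. For the squared loss the gain is $\mathbf E[y\,w^\top x]-\frac12w^\top\Sigma w$. For SVR with $\|x\|_2\le\frac12$ it is $\mathbf E[y\,w^\top x]$.

We use the change-of-measure argument familiar from bandits (see Kaufmann et al., 2016). Let $P$ and $P'$ be the laws of the learner's transcript, including its output, under two data distributions. If an event $F$ has $P(F)\ge\frac12$ and $P'(F)\le\delta$, then by data processing
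$$\mathrm{KL}(P\,\|\,P')\ge\tfrac12\Lambda-\log2\ge\Lambda/4.\tag{8}$$
By the chain rule, the left side is the $P$-expected sum of the divergences of the individual observations, each conditioned on what is already known about its example.

*Proof (of Theorem 2.1).* We prove the three terms separately.

*The term $d\Lambda/(k\varepsilon)$.* We hide one rarely active attribute, as in Cesa-Bianchi et al. (2010). Let $P$ correspond to $x=0$. Choose an attribute $i$ that is observed at most $mk/d$ times in expectation under $P$. Choose a sign $s$ such that $F=\{s\,\bar w[i]\le0\}$ has $P(F)\ge\frac12$.

Under $P'$, let $x=\frac12sy\,e_i$ with probability $3\varepsilon$, and $x=0$ otherwise. For both losses, $se_i$ gains at least $9\varepsilon/8$, while outputs in $F$ gain at most zero. Hence $P'(F)\le\delta$. Each observation of attribute $i$ contributes $-\log(1-3\varepsilon)\le6\varepsilon$, so (8) gives $6\varepsilon mk/d\ge\Lambda/4$.

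*The term $\Lambda/\varepsilon^2$ for SVR.* Let $x=\frac12y\xi e_1$, where the sign $\xi$ has mean $0$ under $P$ and mean $3s\varepsilon$ under $P'$. Choose $s$ and $F$ as above, with $i=1$. The vector $se_1$ gains $3\varepsilon/2$, so $P'(F)\le\delta$. Each example contributes at most $9\varepsilon^2$, and (8) gives the claim.

*The term $d/(k\varepsilon^2)$.* For Ridge this term is due to Hazan and Koren. We give a short proof that covers both losses under our success criterion.

Let $\gamma=8\varepsilon$ and draw $\theta$ uniformly from $\{\pm1\}^d$. Set $x=y\xi/(2\sqrt d)$, where the $\xi[i]$ are independent signs with means $\gamma\theta[i]$. Then $\|\Sigma\|\le(1/d+\gamma^2)/4\le\gamma/4$. So $\theta/\sqrt d$ gains at least $3\varepsilon$, while any feasible $w$ gains at most $4\varepsilon\,\theta^\top w/\sqrt d$.

Success therefore forces $\theta^\top\bar w\ge\sqrt d/2$. Since $\delta\le1/16$, we get $\mathbf E[\theta^\top\bar w]\ge0.4\sqrt d$.

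Let $\hat\theta$ be the posterior mean of $\theta$ given the transcript $H$. By Cauchy–Schwarz, Pinsker's inequality, and the independence of the coordinates of $\theta$,
$$0.16\,d\le\mathbf E\|\hat\theta\|_2^2\le2\sum_iI(\theta[i];H)\le2I(\theta;H)\le2mk\gamma^2 .$$
The last step holds because each observation has divergence at most $\gamma^2$ from a uniform sign. ∎

*Proof (of Theorem 2.2).* We hide the signal in the difference of two nearly equal attributes. Let $\gamma=4\varepsilon$. For $i\ne j$, let $\mathcal D_{ij}$ give the pair $(y\,x[i],\,y\,x[j])$ the following law, and let all other attributes be independent uniform signs.

| Value | $(1,1)$ | $(-1,-1)$ | $(1,-1)$ | $(-1,1)$ |
|:--:|:--:|:--:|:--:|:--:|
| Probability | $\frac12-2\gamma$ | $\frac12-2\gamma$ | $3\gamma$ | $\gamma$ |

(a) The vector $(e_i-e_j)/4$ gains $2\varepsilon$, and any $w$ gains at most $8\varepsilon(w[i]-w[j])$. So the learner fails under $\mathcal D_{ij}$ on the event
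$$F=\{|\bar w[i]|+|\bar w[j]|<1/8\}.$$

Let $P$ correspond to all attributes being independent uniform signs, independent of $y$. Let $N_1$ count the examples in which at least one of $i,j$ is observed, and $N_2$ those in which both are. Averaged over pairs, the $P$-expectations of $N_1$, $N_2$ and $|\bar w[i]|+|\bar w[j]|$ are at most $2mk/d$, $mk^2/d^2$ and $2/d$. Some pair meets all three bounds up to a factor of $3$. For this pair, $P(F)\ge1-48/d\ge\frac12$.

Let $P'$ correspond to $\mathcal D_{ij}$. Within an example, the first observation from the pair contributes $-\frac12\log(1-4\gamma^2)\le4\gamma^2$. The second contributes at most $\log(1/\gamma)$, because all its conditional probabilities under $P'$ are at least $\gamma$. By (8) and the assumption on $k$,
$$\frac\Lambda4\le\frac{24\gamma^2mk}d+\frac{3mk^2}{d^2}\log\frac1\gamma=O\Big(\frac{\varepsilon^2mk}d\Big).$$

(b) Modify $\mathcal D_{ij}$ by halving $x[i]$ and $x[j]$ and setting all other attributes to zero. Then $\|x\|_2\le1$, the vector $(e_i-e_j)/2$ gains $2\varepsilon$, and success forces $\bar w[i]>\bar w[j]$. So (8) applies to the modified $\mathcal D_{ij}$ and $\mathcal D_{ji}$, with $F=\{\bar w[i]>\bar w[j]\}$.

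An example contributes at most $16\gamma^2$ if exactly one of $i,j$ is observed, and $2\gamma\log3\le3\gamma$ if both are. The observed positions do not depend on the data, so we may average over pairs. Using $k\le\varepsilon d$,
$$\frac\Lambda4\le\frac{32\gamma^2mk}d+\frac{3\gamma mk^2}{d^2}=O\Big(\frac{\varepsilon^2mk}d\Big).\qquad∎$$

## 6. Conclusions and Open Questions

In high dimension, we have determined the sample complexity of LAO Ridge regression up to constants, for every budget and every confidence level. The total number of attributes it needs does not depend on the budget. At high confidence this property fails for the other two problems: a small budget raises the total for Lasso and lowers it for SVR.

Some ranges remain open. We do not know the confidence term for Lasso when $k$ lies between $\varepsilon^2d/\log(1/\varepsilon)$ and $d$, where the total must fall from $d\Lambda/\varepsilon^2$ to $d\Lambda/\varepsilon$. Our SVR algorithm does not cover hard budgets below order $1/\varepsilon^2$. Finally, for dense gradients the filter stores a $d\times d$ matrix, and it would be useful to attain Theorem 3.2 with linear memory.
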